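# Model averaging beyond the least squares oracle under heteroscedasticity of unknown form

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Squared residuals from a model average are used to reweight the candidate fits themselves.
- For conditionally symmetric unimodal errors and well-spread sub-Gaussian regressors, the risk bound depends on the variance function only through its distribution.
- For Gaussian regressors, nearly matching minimax bounds are given, both with normal errors and under moment conditions alone.
- In a standard simulation design, the loss relative to the best least squares average tends to zero polynomially.

**Abstract.** This article studies model averaging for i.i.d. data when the error variance is an arbitrary unknown function of the regressors and may be close to zero. We give a polynomial-time estimator with an oracle inequality in which the noise level falls as the fit improves. The errors must be conditionally symmetric and unimodal with four moments, and the regressors sub-Gaussian with a small-ball property. For Gaussian regressors and errors, a version with an exhaustive search is minimax for every distribution of the variances allowed by these conditions. This holds up to logarithmic factors in model size and approximation error, and an additive term $(\log n)^5/n$. In the simulation design of Zhao, Zhang and Gao (2016), the polynomial-time estimator has risk $n^{-2/3}$ up to logarithms, the minimax rate for known variances. Every least squares average of the nested models has average loss of order at least $n^{-1/2}$. We also give nearly matching bounds without symmetry or unimodality, for Gaussian regressors, when a fixed fraction of the variances is bounded away from zero.

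*JEL classification:* C13, C14, C21

*Keywords:* Heteroscedasticity; Minimax rate; Model averaging

## 1. Introduction

The theory of least squares model averaging compares feasible weights with the best infeasible weights. Hansen (2007), Wan et al. (2010) and Peng (2025) treat homoscedastic errors, and Hansen and Racine (2012) and Liu and Okui (2013) allow heteroscedasticity. Zhao et al. (2016) estimate the error covariance matrix from the residuals of the average itself and update it along with the weights. In these methods heteroscedasticity affects only the choice of weights, and the target remains the best least squares average.

This article asks how far that target is from the best possible estimator. The question is prompted by Zhao et al. (2016), whose theorem keeps the variances away from zero although their simulated errors have standard deviation $|x_{i2}|$. Such a sample contains many very precise observations. A better fit makes them easier to recognize, and giving them more weight improves the fit again. We show that a continuously updated covariance matrix, used in this way, changes the rate of convergence without any model for the variance function. The gain in that design needs a shape restriction on the errors, for which we take conditional symmetry and unimodality. For Gaussian regressors we also determine what remains possible under moment conditions alone.

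Feasible generalized least squares (Robinson, 1987; Liu et al., 2016) estimates the variance function, and gains a constant factor when that function is bounded above and below. Baby et al. (2023) obtain the faster rate $1/n+(p/n)^2$, up to logarithms, in a correct $p$-dimensional Gaussian model whose standard deviation is known to be the absolute value of a linear index. Theorem 1 recovers this rate without knowledge of that form. Unstructured variances are studied by Compton and Valiant (2024) and Han et al. (2026) for a single mean, and by Compton and Schramm (2026) for regression. The last paper is the closest to ours. It uses redescending scores at many scales and the mixture representation of unimodal errors, as we do, and obtains nearly optimal rates. However, its model is correctly specified and its errors are independent of the regressors. We remove both restrictions, at the cost of a design condition, a moment condition and a nearly parametric additive term.

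Dependence on the regressors is the main difficulty, because the precise observations may lie where they say little about some coefficients. When $\sigma_i=|x_{i2}|$, they all have $x_{i2}\approx0$. We show that any variance function can hide only $O(\log n)$ directions at each scale, a fact similar in spirit to the lemma of Chang (2002). These directions can be located from the data. They are then handled by linear aggregation on a separate subsample, as in Nemirovski (2000).

Section 2 gives the estimator and the main theorems. Section 3 applies them to the simulation design. The Appendix contains the proofs.

## 2. Reweighted model averaging estimation and its minimax optimality

Consider the linear model

$$y_i=\mu_i+\epsilon_i=X_i^{\mathrm T}\beta+\sigma_iz_i,\qquad i=1,\dots,n,\tag{1}$$

where $X_i=(x_{i1},x_{i2},\dots)^{\mathrm T}$ and the scale $\sigma_i>0$ is unobserved. The $(X_i,\sigma_i,z_i)$ are independent copies of $(X,\sigma,z)$, whose law may change with $n$. The dependence between $\sigma$ and $X$ is unrestricted. Write $\ell=\log n$.

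There are $S_n\le n^{1/2}$ candidate models, not necessarily nested. Model $s$ uses $p_s$ regressors, $1\le p_s\le n$. Let $\beta_{(s)}$ be $\beta$ with the omitted coefficients set to zero, and let $b_s=\|\beta-\beta_{(s)}\|$. Vectors in a candidate model are padded with zeros when necessary.

For a coefficient vector $\theta$ and a block of observations $(\mathbf y,\mathbf X)$, define

$$\mathbf e=\mathbf y-\mathbf X\theta,\quad\widehat{\boldsymbol\Omega}=\mathrm{diag}(e_i^2),\quad\mathbf W_t=t^2(\widehat{\boldsymbol\Omega}+t^2\mathbf I)^{-1},\quad\mathbf D_t=2\mathbf W_t^2-\mathbf W_t.$$

When $\theta$ is a model average, $\widehat{\boldsymbol\Omega}$ is the averaging covariance matrix of Zhao et al. (2016).

Let $T=\lceil\log_2n\rceil$ and $k=\lceil\ell^2\rceil$, and let $\mathcal T$ be the set of powers of two in $[1/n,n]$. Form $2T+1$ disjoint blocks of size $m=\lfloor n/(2T+1)\rfloor$ and set one aside. Starting from $\theta=0$, repeat the following two steps $T$ times, using a new block for each step.

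*Reweighting.* For every $s$ and every $t\in\mathcal T$, compute

$$H_{s,t}=m^{-1}\mathbf X_{(s)}^{\mathrm T}\mathbf D_t\mathbf X_{(s)},\qquad g_{s,t}=m^{-1}\mathbf X_{(s)}^{\mathrm T}(\mathbf W_t\mathbf e+\mathbf D_t\mathbf X\theta).$$

Let $V_{s,t}$ be spanned by eigenvectors for the $\min(k,p_s)$ smallest eigenvalues of $H_{s,t}$. Set those eigenvalues to zero, and denote the Moore–Penrose inverse of the resulting matrix by $H_{s,t}^-$. Put $\widehat\beta_{s,t}=H_{s,t}^-g_{s,t}$. Outside $V_{s,t}$, this is a Newton step for $\log\det(\widehat{\boldsymbol\Omega}+t^2\mathbf I)$ in model $s$.

*Averaging.* Let $\mathcal U$ be the span of $\theta$, all $\widehat\beta_{s,t}$ and all $V_{s,t}$. Replace $\theta$ by the least squares estimate over $\mathcal U$, or by zero if that estimate is not unique or has norm above $n$. The averaging weights are thus unrestricted.

Denote the final value by $\widehat\beta$. Its computation takes polynomial time.

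We also consider a version $\widetilde\beta$ with an exhaustive search. Let $\mathcal B_s$ be an $n^{-2}$-net, with at most $(3n^3)^{p_s}$ points, of the ball of radius $n$ in model $s$. On the reserved block compute $M_t(\theta)=m^{-1}\mathrm{trace}(\mathbf W_t)$, and define

$$\mathcal B_{s,t,\lambda}=\{\theta\in\mathcal B_s:M_t(\theta)\ge\max\nolimits_{\mathcal B_s}M_t-\lambda\},\qquad t,\lambda\in\mathcal T.$$

For each such set, choose a subspace of model $s$ of dimension at most $k$ that minimizes the largest distance to its points. Let $\mathcal U_0$ be the sum of these subspaces. The estimator $\widetilde\beta$ adds $\mathcal U_0$ to $\mathcal U$ in every averaging step.

The conditions involve a constant $K\ge4$, which neither estimator uses.

**Condition (C.1).** *$\|\beta\|\le K$ and $E\epsilon^4\le K$. For every unit vector $\nu$, $E(X^{\mathrm T}\nu)^2\ge1/K$ and $E\exp\{(X^{\mathrm T}\nu)^2/K\}\le2$.*

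**Condition (C.2).** *For every $j$ and every orthogonal projection $\Pi$ of rank $j$, $\Pr(\|\Pi X\|^2<j/K)\le Ke^{-j/K}$.*

**Condition (C.3).** *Given $(X,\sigma)$, $z$ has variance at most one and a symmetric unimodal density bounded by one. This density may depend on $(X,\sigma)$.*

By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), (C.2) holds for independent standardized uniformly sub-Gaussian regressors, with or without an intercept. It is preserved, with a new $K$, by bounded linear maps with bounded inverse. It excludes, for example, regressors that all vanish whenever $\sigma$ is small. Condition (C.3) covers conditionally normal errors, and its role is examined in Theorem 3.

The bounds involve only the marginal distribution $G(t)=\Pr(\sigma\le t)$. Define

$$v(t)=E\min(1,t/\sigma),\qquad h(t)=\frac{G(t)^2}{v(t)},\qquad J(\tau)=\sup_{t\ge\tau}\frac{h(t)}{t^2},$$

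$$\Phi(\tau)=\min_s\Big\{b_s^2+\frac{p_s}{nJ(\tau)}\Big\}.\tag{2}$$

Here $G(t)$ is the share of observations that are precise to within $t$, and $v(t)$ measures the share that appear so. The function $\Phi(\tau)$ is the usual trade-off between bias and variance, with noise variance $1/J(\tau)$ for a fit of accuracy $\tau$. The attainable accuracy is a fixed point. With $\inf\emptyset=\infty$, put

$$\underline\tau(\Lambda)=\inf\{\tau\ge1/n:\Lambda\Phi(\tau)\le\tau^2\},$$

$$\overline\tau(\Lambda)=\inf\{\tau\ge1/n:\Lambda\Phi(t)\le t^2\text{ for all }t\ge\tau\}.$$

In this section $c$, $C$ and $n_0$ are positive constants depending only on $K$, and $n\ge n_0$. By (C.1), the risk below is equivalent to the mean squared error in predicting $\mu$ at a new observation.

**Theorem 1.** *Under Conditions (C.1)–(C.3),*

$$E\|\widehat\beta-\beta\|^2\le C\{\overline\tau(\ell^5)^2+S_n\ell^4/n\},\tag{3}$$

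$$E\|\widetilde\beta-\beta\|^2\le C\{\underline\tau(\ell^{11})^2+S_n\ell^5/n\}.\tag{4}$$

Thus updating reaches the largest fixed point, and the search reaches the smallest. Both bounds hold however the variances are placed among the observations.

For lower bounds we use the *Gaussian design*, in which $x_1=1$ and $x_2,x_3,\dots$ are independent standard normal. Fix $2\le p\le n/\ell$, $1/n\le b\le1$ and a distribution $G$ on $(0,\infty)$ with $\int t^4dG\le K$. Let $\mathcal N$ be the class of models (1) with this design such that:

- the first $p$ coefficients have norm at most one, and the others have norm at most $b$;
- $\sigma$ is any function of $X$ with distribution $G$;
- $z$ is standard normal and independent of $X$.

Write $\mathcal R(\mathcal N)$ for the minimax value of the risk over $\mathcal N$. The competing estimators may use $p$, $b$, $G$ and all the regressors.

**Theorem 2.** *With $\Phi(\tau)=b^2+p/\{nJ(\tau)\}$,*

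$$c\,\underline\tau(\ell^{-5})^2\le\mathcal R(\mathcal N)\le C\{\underline\tau(\ell^{11})^2+\ell^5/n\}.$$

The two fixed points differ only by a power of $\ell$ multiplying $p$ and $b^2$. The upper bound is attained by $\widetilde\beta$ without knowledge of $b$ or $G$. An additive term of order $1/n$ cannot be avoided in general: if $\sigma=|x_2|$, the Fisher information for $\beta_2$ is $n$ even when the variances are known.

The model averaging literature usually imposes only moment conditions. Let $\mathcal M$ be defined like $\mathcal N$, with the requirement on $z$ weakened to

$$E(z|X)=0,\qquad E(z^2|X)=1,\qquad E(z^4|X)\le K.$$

Define $\rho(\Lambda)=\inf\{t/G(t):t\ge b,\ nG(t)\ge\Lambda p\}$.

**Theorem 3.** *If also $\Pr(\sigma\ge1)\ge1/K$, then*

$$c\ell^{-4}\min\Big\{b^2+\frac pn,\ \rho(\ell^{-2})^2\Big\}\le\mathcal R(\mathcal M)\le C\min\Big\{b^2+\frac pn,\ \ell\rho(\ell^2)^2+\frac{\ell^4}n\Big\}.$$

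If $G(t)=O(t)$, then $\rho$ is bounded away from zero, and the least squares rate is minimax over $\mathcal M$ up to logarithms. Hence (C.3) cannot be replaced by moment conditions in Theorem 1. If small variances are more frequent, least squares can be beaten under moment conditions alone. For example, take $G(t)=t^{1/2}/2$ on $(0,4]$, $b=1/n$ and $p\asymp n^a$ with $1/2<a<1$. The minimax risk is then $(p/n)^2$, up to logarithms, instead of $p/n$.

## 3. Rates in the simulation design

This section is analytical. Its bounds contain powers of $\ell$, so we make no claim about small samples.

Use the Gaussian design with $z$ standard normal and independent of $X$. Let the candidate models contain the first $2^j$ regressors, for $2^j\le n$. For $\alpha>0$, define

$$\Theta_\alpha=\Big\{\beta:\|\beta\|\le K,\ \sum\nolimits_{j>p}\beta_j^2\le Kp^{-2\alpha}\text{ for all }p\ge1\Big\}.$$

Constants may now depend on $\alpha$ and $G$.

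**Corollary 1.** *Suppose that $\int t^4dG\le K$ and $G(t)\asymp t^\gamma$ on $(0,1]$, where $\gamma>0$. Put*

$$\kappa=\begin{cases}\gamma,&\gamma\le1,\\2\gamma-1,&1<\gamma<3/2,\\2,&\gamma\ge3/2,\end{cases}\qquad r_n=n^{-2\alpha/(1+\kappa\alpha)}.$$

*(a) Uniformly over $\Theta_\alpha$ and all functions $\sigma(X)$ with distribution $G$, the risk of $\widehat\beta$ is at most $\ell^C(r_n+1/n)$.*

*(b) The minimax risk over this class is at least $\ell^{-C}r_n$.*

*(c) If $\gamma\le1$, the bound in (b) holds for each single function $\sigma(X)$ with distribution $G$, even when that function is known.*

So the usual rate $n^{-2\alpha/(1+2\alpha)}$ can be improved polynomially exactly when $\gamma<3/2$. When $\gamma\le1$ and $r_n\ge1/n$, knowing the variances is worth at most a logarithmic factor.

Zhao et al. (2016) simulate $\sigma=|x_2|$, so that $\gamma=1$, with $\beta_j$ proportional to $j^{-\alpha-1/2}$ and $\alpha=1/2$. Let $\mathbf P_j$ be the projection on the first $j$ regressors in the full sample. Their loss is $L_n(\mathbf w)=\|\sum_{j\le n}w_j\mathbf P_j\mathbf y-\boldsymbol\mu\|^2$, with $\mathbf w$ in the unit simplex $\mathcal W$. We allow all $n$ nested models, which can only lower its infimum.

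**Corollary 2.** *In that design, with a fixed nonzero constant of proportionality, $E\|\widehat\beta-\beta\|^2\le\ell^Cn^{-2/3}$, whereas $\inf_{\mathcal W}L_n(\mathbf w)\ge cn^{1/2}$ with probability tending to one. Moreover,*

$$\frac{\|\mathbf X\widehat\beta-\boldsymbol\mu\|^2}{\inf_{\mathbf w\in\mathcal W}L_n(\mathbf w)}=O_p(\ell^Cn^{-1/6}).\tag{5}$$

For any method that only chooses $\mathbf w\in\mathcal W$, the corresponding ratio is at least one.

## Appendix. Proofs

Throughout, $n$ is large and constants may change from line to line.

### A.1. Preliminaries

Let $0\le\omega\le1$ be any random variable with $E\omega\le a$, where $a\ge n^{-2}$. For unit vectors $\nu_1,\dots,\nu_j$ with $j\le4$,

$$E\Big(\omega\prod\nolimits_{i\le j}|X^{\mathrm T}\nu_i|\Big)\le Ca\ell^{j/2}.\tag{A.1}$$

Indeed, by (C.1), the event $\max_i|X^{\mathrm T}\nu_i|>C\ell^{1/2}$ contributes at most $n^{-2}$.

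Under (C.3), Khinchin's representation of symmetric unimodal laws lets us write $\epsilon=RU$. Here $U$ is uniform on $[-1,1]$ and independent of $(X,\sigma,R)$, $R>0$, and $E(R^2|X,\sigma)\le3\sigma^2$.

For a given $t$, put $W(e)=t^2/(t^2+e^2)$ and $\omega=W(R)$, and abbreviate $G(t),v(t),h(t)$ to $G,v,h$. Note that $h\le G\le v\le1$. For every $\theta$,

$$a_1:=E\omega\ge G/4,\qquad a_2:=E\omega^2\ge G/16,\qquad EW(y-X^{\mathrm T}\theta)\le\pi v.\tag{A.2}$$

The first two bounds follow from the conditional Jensen inequality on $\{\sigma\le t\}$. The third holds because $W\le1$, $\int W=\pi t$, and $y$ has conditional density at most $1/\sigma$.

Suppose that $1/n\le\tau\le\ell^2$, $\Lambda\ge2$ and $\Lambda\Phi(\tau)\le\tau^2$. Then there are $s$ and $t\in\mathcal T$ with

$$t\ge\tau,\qquad B_{s,t}:=b_s^2+\frac{p_st^2}{nh(t)}\le\frac{16\tau^2}\Lambda.\tag{A.3}$$

To see this, choose $s$ and a real $t'\ge\tau$ with $B_{s,t'}\le2\tau^2/\Lambda$. Since $h\le1$, we have $t'\le\tau n^{1/2}\le n/2$. Rounding $t'$ up to a power of two multiplies $t'^2/h(t')$ by at most eight, because $v(2t')\le2v(t')$.

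**Lemma 1.** *Assume (C.1) and $E(\epsilon|X)=0$. Let $\mathcal U$ be a fixed subspace of dimension $d\le cm$, where $m\ge n^{1/2}$. The output $\theta^+$ of the averaging step on $m$ observations satisfies, for some $C_0\ge1$,*

$$E\|\theta^+-\beta\|^2\le C_0\{\mathrm{dist}^2(\beta,\mathcal U)+(d+1)/m\}.$$

*Proof.* Let $Z$ contain the coordinates of $X$ along an orthonormal basis of $\mathcal U$. Let $\beta_{\mathcal U}$ be the projection of $\beta$ on $\mathcal U$, and put $e=y-X^{\mathrm T}\beta_{\mathcal U}$. By (C.1), $\|E(Ze)\|\le C\,\mathrm{dist}(\beta,\mathcal U)$ and $E\|Ze\|^2\le Cd$.

For sub-Gaussian vectors and $d\le cm$, the matrix $m^{-1}\sum Z_iZ_i^{\mathrm T}$ is within $1/(2K)$ of its mean with probability at least $1-2e^{-cm}$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40). On that event the least squares estimate is within $2K\|m^{-1}\sum Z_ie_i\|$ of $\beta_{\mathcal U}$, and resetting an estimate of norm above $n$ reduces its error. Off that event the error is at most $n+K$. ∎

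### A.2. The reweighting step

**Lemma 2.** *Assume (C.1)–(C.3). For each $\eta\in(0,1)$ there is $c_0\in(0,1)$ with the following property. Let $\theta$ be fixed and $\delta=\|\beta-\theta\|$. If*

$$\delta\le c_0t/\ell\qquad\text{and}\qquad\ell^2B_{s,t}\le c_0\delta^2,\tag{A.4}$$

*then $\mathrm{dist}\{\beta,\mathrm{span}(\widehat\beta_{s,t})+V_{s,t}\}\le\eta\delta$ with probability at least $1-\eta$.*

*Proof.* Write $p,H,g,V$ without subscripts. The constants $C$ below do not depend on $c_0$. If $p\le k$, the distance is at most $b_s$ and we are done. Suppose $p>k$. By (A.4),

$$p\ell^4/(nh)\le c_0^3.\tag{A.5}$$

In particular $h\ge1/n$, so (A.1) applies to the weights in (A.2).

Put $u=X^{\mathrm T}(\beta-\theta)$, $e=u+RU$ and $\psi(e)=eW(e)$. The diagonal entries of $\mathbf D_t$ are $\psi'(e_i)$, and

$$\psi^2\le t^2W,\qquad(\psi')^2\le W.\tag{A.6}$$

Let $\bar\psi(u)$ be the mean of $\psi(u+RU)$ over $U$, so that $\bar\psi(0)=0$. Since $\psi(e)=t^2\mathrm{Re}(e+\mathrm it)^{-1}$,

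$$\bar\psi'(u)=\frac{\psi(u+R)-\psi(u-R)}{2R}=\omega\,\mathrm{Re}\frac1{1-\zeta},\qquad\zeta=\frac{\omega(u^2+2\mathrm iut)}{t^2}.$$

For $|u|\le t/5$ we have $|\zeta|\le1/2$, and hence

$$|\bar\psi'(u)-\omega|\le\omega(|\mathrm{Re}\,\zeta|+2|\zeta|^2)\le10\omega u^2/t^2.$$

Also $|\bar\psi'|\le1$ everywhere. With $\omega^*=\max\{\omega,1(|u|>t/5)\}$, it follows that

$$|\bar\psi'(u)|\le2\omega^*,\quad|\bar\psi'(u)-\omega|\le\frac{50\omega^*u^2}{t^2},\quad|\bar\psi(u)-u\bar\psi'(u)|\le\frac{100\omega^*|u|^3}{t^2}.\tag{A.7}$$

By (C.1) and (A.4), $E\omega^*\le a_1+2e^{-c\ell^2}\le2a_1$.

Let $A=E(\omega X_{(s)}X_{(s)}^{\mathrm T})$, and let $\Pi$ project on eigenvectors for its $k$ smallest eigenvalues. Condition (C.2) gives

$$\mathrm{trace}(\Pi A)=E(\omega\|\Pi X\|^2)\ge\frac kK(a_1-Ke^{-k/K})\ge\frac{ka_1}{2K}.$$

So all the remaining eigenvalues of $A$ are at least $a_1/(2K)$.

By (A.1) and (A.7), $\|EH-A\|\le Ca_1\ell^2\delta^2/t^2\le Cc_0a_1$. For independent centered symmetric $p\times p$ matrices $Y_i$, Theorem I of Tropp (2016) gives

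$$E\Big\|\sum Y_i\Big\|^2\le C\log(2p)\Big\|\sum EY_i^2\Big\|+C\log^2(2p)\,E\max_i\|Y_i\|^2.$$

Apply this to the summands of $H-EH$. By (A.1), (A.2) and (A.6), $\|\sum EY_i^2\|\le Cpv\ell^2/m$. By (C.1), $E\max_i\|Y_i\|^2\le Cp^2\ell^2/m^2$. Since $m\asymp n/\ell$ and $a_1\ge G/4$, (A.5) now yields $E\|H-A\|^2\le Cc_0^2a_1^2$.

Thus $\|H-A\|\le a_1/(4K)$ with probability at least $1-Cc_0^2$. On this event Weyl's inequality gives

$$\|H^-\|\le4K/a_1,\qquad H^-H=I-\Pi_V,\tag{A.8}$$

where $\Pi_V$ is the projection on $V$.

Finally, put $u_s=X^{\mathrm T}(\beta-\beta_{(s)})$. The vector $\Xi=g-H\beta_{(s)}$ is an average of $m$ independent copies of $X_{(s)}\{\psi(e)-\psi'(e)(u-u_s)\}$. From (A.1), (A.2), (A.6) and (A.7), and since $b_s\le\delta$,

$$\|E\Xi\|\le Ca_1(\ell^2\delta^3/t^2+\ell b_s),$$

$$E\|\Xi-E\Xi\|^2\le\frac{Cpv(\ell t^2+\ell^2\delta^2)}m\le\frac{Ca_1^2\ell^2pt^2}{nh}.$$

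So $E\|\Xi\|^2\le Cc_0a_1^2\delta^2$ by (A.4). Under (A.8),

$$\|\beta-\widehat\beta_{s,t}-\Pi_V\beta_{(s)}\|\le b_s+4K\|\Xi\|/a_1.$$

Markov's inequality completes the proof when $c_0$ is small. ∎

### A.3. The search

**Lemma 3.** *Assume (C.1)–(C.3). If $t\in\mathcal T$ and $B_{s,t}\le16t^2\ell^{-11}$, then $\mathrm{dist}(\beta,\mathcal U_0)\le Ct\ell^{-5/4}$ with probability at least $1-1/n$.*

*Proof.* The hypothesis gives $a_2\ge c\ell^{11}/n$. It also gives a point $\theta^*\in\mathcal B_s$ with $\|\beta-\theta^*\|\le Ct\ell^{-11/2}$.

Let $\bar W(u)$ be the mean of $W(u+RU)$ over $U$. Then $\bar W'(u)=-2ut^{-2}W(u+R)W(u-R)$. For $|u|\le t$, both $W(u\pm R)$ lie in $[\omega/3,3\omega]$. Hence, for all $u$,

$$\tfrac19\omega^2\min(u^2/t^2,1)\le\bar W(0)-\bar W(u)\le9\omega^2u^2/t^2+1(|u|>t).\tag{A.9}$$

Therefore $M(\theta)=EM_t(\theta)$ is maximized at $\beta$, and (A.1) gives $M(\beta)-M(\theta^*)\le Ca_2\ell^{-10}$.

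The summands of $M_t$ lie in $[0,1]$ and have variance at most $\pi v$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,

$$\max_{\mathcal B_s}|M_t-M|\le C\{(vp_s\ell/m)^{1/2}+p_s\ell/m\}\le Ca_2\ell^{-9/2}.$$

On this event, for a suitable $\lambda\in\mathcal T$ of order $a_2\ell^{-9/2}$, the set $\mathcal B=\mathcal B_{s,t,\lambda}$ contains $\theta^*$, and all its points satisfy $M(\beta)-M(\theta)\le Ca_2\ell^{-9/2}$.

Regard $\mathcal B$ as fixed, and give a new observation the law $dQ=\omega^2dP/a_2$. Put $j=\lceil2K\ell\rceil$. By (A.9) and Markov's inequality, with $r=Ct\ell^{-7/4}$,

$$Q\{|X^{\mathrm T}(\beta-\theta)|>r\}\le1/(2j)\quad\text{for all }\theta\in\mathcal B.\tag{A.10}$$

We claim that $\beta-\mathcal B$ lies within $r(Kj)^{1/2}$ of a subspace of dimension less than $j$. This is clear if its span has dimension less than $j$. Otherwise choose $\Delta_1,\dots,\Delta_j\in\beta-\mathcal B$ spanning a parallelepiped of maximal volume. Let $d_i$ be the distance from $\Delta_i$ to the span of the other $j-1$ vectors. By maximality, all of $\beta-\mathcal B$ lies within $d_i$ of that span.

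Let $\Pi$ project on the span of all $j$ vectors. Their dual basis has norms $1/d_i$, so $\|\Pi X\|\le\sum_i|X^{\mathrm T}\Delta_i|/d_i$. By (A.10), the event $\|\Pi X\|\le jr/\min_id_i$ has $Q$-probability at least $1/2$. Its $P$-probability is therefore at least $a_2/2>Ke^{-j/K}$. Condition (C.2) forces $\min_id_i\le r(Kj)^{1/2}$, which proves the claim.

Add $\beta$ to this subspace and project it on model $s$. The result has dimension at most $j\le k$ and is within $Ct\ell^{-5/4}$ of every point of $\mathcal B$. The subspace chosen by the search does at least as well, and $\theta^*\in\mathcal B$. ∎

### A.4. Proof of Theorem 1

Take $\eta=1/(4C_0)$, and let $c_0$ be as in Lemma 2. Condition on the blocks used before a given round, and put $\delta=\|\beta-\theta\|$. Since $\mathcal U$ contains $0$ and $\theta$, we always have $\mathrm{dist}(\beta,\mathcal U)\le\min(K,\delta)$.

Suppose that, for some $\delta_*$,

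$$\delta\ge\delta_*\quad\Longrightarrow\quad\Pr\{\mathrm{dist}(\beta,\mathcal U)\le\eta\delta\}\ge1-\eta.\tag{A.11}$$

Then $E\,\mathrm{dist}^2(\beta,\mathcal U)\le2\eta\delta^2+\delta_*^2$. If $d\ge1$ bounds the dimension of $\mathcal U$, Lemma 1 gives

$$E\|\theta^+-\beta\|^2\le\delta^2/2+C(\delta_*^2+d/m).$$

After $T$ rounds the risk is at most $K^2/n+C(\delta_*^2+d/m)$. We may take $d=CS_n\ell^3$ for $\widehat\beta$ and $d=CS_n\ell^4$ for $\widetilde\beta$. It remains to verify (A.11).

For (3), take $\delta_*=\overline\tau(\ell^5)$. If $\delta\ge K/\eta$, (A.11) is immediate. Otherwise put $\tau=\ell\delta/c_0$, so that $\delta_*<\tau\le\ell^2$. Then (A.3) provides $t\ge\ell\delta/c_0$ with $\ell^2B_{s,t}\le16\delta^2/(c_0^2\ell)\le c_0\delta^2$, and Lemma 2 applies.

For (4), Lemma 1 bounds the risk by $C$ whatever $\mathcal U_0$ is, so we may assume $\underline\tau(\ell^{11})\le1$. Choose $\tau\le2\underline\tau(\ell^{11})$ in the set defining this infimum, and take $(s,t)$ from (A.3). Condition on the event in Lemma 3, whose complement contributes at most $C/n$. Let $\delta\ge\delta_*=\tau$. If $\delta\le c_0t/\ell$, Lemma 2 applies. Otherwise $\mathrm{dist}(\beta,\mathcal U_0)\le Ct\ell^{-5/4}\le\eta\delta$. ∎

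### A.5. Tools for the lower bounds

*A prior.* We use a mutual information argument of the kind in Yang and Barron (1999). Let $\theta_2,\dots,\theta_p$ be independent and uniform on $\{\pm\tau(p-1)^{-1/2}\}$, with all other coordinates zero. Under the Gaussian design, $u=X^{\mathrm T}\theta$ is $N(0,\tau^2)$ for each $\theta$. If $\mathcal I$ is the mutual information between $\theta$ and one observation, then

$$n\mathcal I\le(p-1)/8\quad\Longrightarrow\quad\text{the Bayes risk for }\theta\text{ is at least }\tau^2/4.\tag{A.12}$$

To see this, let $\Delta_j$ be the total variation distance between the laws of the sample given the two signs of $\theta_j$. Independence of the coordinates and Pinsker's inequality give $\sum_j\Delta_j^2/2\le n\mathcal I$, so the $\Delta_j$ average at most $1/2$. Coordinate $j$ has Bayes risk at least $\tau^2(1-\Delta_j)/\{2(p-1)\}$.

Estimators can be clipped to the convex hull of the prior's support, so the loss may be taken to be at most $4\tau^2$.

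*Hidden regressors.* Let $Z_1,Z_2$ be independent standard normal variables, independent of $X$. Put $Q=F(Z_1)$, where $F$ is the normal distribution function, and set $\sigma=G^{-1}(Q)$ and $\mu=u+bZ_2$. Let $y$ have a conditional density given $(x_1,\dots,x_p,Z_1,Z_2)$. Write $P_\theta$ for the law of the sample when $Z_1,Z_2$ are unobserved.

Write $P_{\theta,j}$ for the law when $(Z_1,Z_2)$ is instead $(x_{p+2j-1},x_{p+2j})$. In this model $\sigma$ is a function of $X$ and the omitted coefficients have norm $b$.

Under $P_\theta$, given the responses and the first $p$ regressors, the ratios $L_j=dP_{\theta,j}/dP_\theta$ are i.i.d. with mean one. Hence $N^{-1}\sum_{j\le N}P_{\theta,j}\to P_\theta$ in total variation as $N\to\infty$, with $n$ fixed. So Bayes lower bounds under $P_\theta$ are minimax lower bounds over the $P_{\theta,j}$.

Moreover, the average probability of identifying $j\le N$ is at most $E\max_{j\le N}L_j/N$, which tends to zero. An estimate within $b/2$ of $\beta$ would identify $j$. Therefore

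$$\mathcal R(\mathcal M)\ge\mathcal R(\mathcal N)\ge b^2/4.\tag{A.13}$$

**Lemma 4.** *Suppose $E\sigma^4\le K$. Let $\phi_\varsigma$ be the $N(0,\varsigma^2)$ density, and let $f=E\phi_\varsigma$ with $\varsigma^2=\sigma^2+t^2$. For $0<t\le1$,*

$$I(t):=\int(f')^2/f\le C\log^{7/2}(e/t)\,J(t).$$

*Proof.* Markov's inequality gives $G(C)\ge1/2$, so $J(t)\ge c$. For $j\ge0$, put $t_j=2^jt$. Let $f_j$ be the part of the mixture from the event $A_j=\{t_j\le\varsigma<2t_j\}$, and let $q_j=\Pr(A_j)$. With $I_j=\int(f_j')^2/f$, we have $I(t)^{1/2}\le\sum_jI_j^{1/2}$. By the Cauchy–Schwarz inequality,

$$f_j'(y)^2/f(y)\le E\{1_{A_j}y^2\varsigma^{-4}\phi_\varsigma(y)\}.\tag{A.14}$$

Thus $I_j\le q_j/t_j^2$, and the terms with $t_j>1$ add at most two to $I(t)^{1/2}$.

At most $C\log(e/t)$ terms remain. For each, put $r=\lambda t_j$, where $\lambda=C\log^{1/2}(e/t)\ge2$. Then $q_j\le G(r)$.

If $v(r)\le2G(r)$, we get $I_j\le2\lambda^2h(r)/r^2\le2\lambda^2J(t)$. Otherwise, for $|y|\le r$,

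$$f(y)\ge cE\{\sigma^{-1}1(\sigma>r)\}=c\{v(r)-G(r)\}/r\ge cv(r)/(2r).$$

Since $\int(f_j')^2\le q_j^2/t_j^3$, this region contributes at most $C\lambda^3J(t)$ to $I_j$. By (A.14) and the choice of $\lambda$, the region $|y|>r$ contributes at most one. Summing the square roots proves the lemma. ∎

### A.6. Proof of Theorem 2

The upper bound is (4) with one candidate model.

For the lower bound, $J(1)\ge c$ implies $\underline\tau(\ell^{-5})\le1$. Put $\tau=\underline\tau(\ell^{-5})/2$. By (A.13), we may assume $\tau>b$.

Use $P_\theta$ with normal $z$. The information $\mathcal I$ is at most the entropy of $u+bZ_2+\sigma z$ minus that of $bZ_2+\sigma z$. By de Bruijn's identity (Cover and Thomas, 2006, Theorem 17.7.2), the entropy of the density in Lemma 4 has derivative $tI(t)$ in $t$. So

$$\mathcal I\le\int_b^{(b^2+\tau^2)^{1/2}}tI(t)\,dt.\tag{A.15}$$

Every $t$ in this range satisfies $1/n\le b\le t<\underline\tau(\ell^{-5})$. Hence $\Phi(t)>\ell^5t^2$, which gives $nt^2J(t)\le p/(\ell^5-1)$. Lemma 4 now yields $n\mathcal I\le Cp\ell^{-1/2}$, and (A.12) applies. ∎

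### A.7. Proof of Theorem 3

*Upper bound.* Lemma 1 with $m=n$ gives the bound $C(b^2+p/n)$. For the other bound we use anti-concentration to form a short list of fits, an idea from list-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020).

Assume $\rho(\ell^2)<\infty$. Choose $t\ge b$ such that $q=G(t)\ge\ell^2p/n$ and $t/q\le2\rho(\ell^2)$, and put $r=C\ell^{1/2}t$. Take a $1/n$-net of the unit ball of $\mathbb R^p$ with at most $(3n)^p$ points. It contains a point $\theta^*$ within $2b$ of $\beta$. By Chebyshev's inequality for $z$,

$$\Pr(|y-X^{\mathrm T}\theta^*|\le r)\ge3q/4-n^{-2}\ge q/2.$$

On the first half of the sample, retain the net points for which at least a fraction $q/4$ of the residuals lie in $[-r,r]$. By Chernoff's inequality, with probability at least $1-1/n$, the point $\theta^*$ is retained and every retained $\theta$ satisfies $\Pr(|y-X^{\mathrm T}\theta|\le r)\ge q/8$. Work on this event. Put $D=32r/q$, and let the list be a maximal $3D$-separated subset of the retained points. Denote its size by $N$.

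To bound $N$, let $j=\lceil\log_2(16/q)\rceil$ and draw $\theta^0,\dots,\theta^j$ independently and uniformly from the list. By Jensen's inequality, a new observation has all $j+1$ residuals in $[-r,r]$ with probability at least $(q/8)^{j+1}$.

For $1\le i\le j$, let $A_i$ be the affine hull of $\theta^0,\dots,\theta^{i-1}$, extended in the intercept direction. List points within $D$ of $A_i$ have $D$-separated projections on it, so there are at most $(1+2/D)^j$ of them.

Suppose every $\theta^i$ is at least $D$ from $A_i$. Then each $X^{\mathrm T}(\theta^i-\theta^0)$, given the preceding ones, is normal with standard deviation at least $D$. All $j$ of them lie in $[-2r,2r]$ with probability at most $(2r/D)^j$. Consequently,

$$(q/8)^{j+1}\le(q/16)^j+j(1+2/D)^j/N.$$

The first term on the right is at most half the left side, so $\log N\le C\ell^2$.

Select from the list by least squares on the second half of the sample, of size $m'$. Some list point is within $4D$ of $\beta$. By Bernstein's inequality, with probability at least $1-e^{-cn}$, the quantity $\|\mathbf X(\theta-\beta)\|^2/m'$ is within a factor two of $\|\theta-\beta\|^2$ for all list points.

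Comparing residual sums of squares then bounds the squared error by $C(D^2+Y^2)$. Here $Y=\max_\nu|\sum_i\epsilon_iX_i^{\mathrm T}\nu|/m'$, and $\nu$ ranges over the normalized vectors $\theta-\beta$. Symmetrization and the maximal inequality for Rademacher sums give

$$EY^2\le\frac{C\log(2N)}{m'^2}E\Big\{\max_{i,\nu}(X_i^{\mathrm T}\nu)^2\sum_i\epsilon_i^2\Big\}\le\frac{C\ell^4}n.$$

Take the estimate to be zero if the list is empty. It is then always bounded, so the exceptional events contribute $O(1/n)$. Since $D^2\le C\ell\rho(\ell^2)^2$, the upper bound follows.

*Lower bound.* Write $\rho=\rho(\ell^{-2})$ and put

$$\tau=\ell^{-2}\min\{(p/n)^{1/2},\rho\},\qquad r=\tau\ell^{3/4},\qquad q_0=p/(n\ell^2).$$

By (A.13), it suffices to prove $\mathcal R(\mathcal M)\ge c\tau^2$ when $\tau>b$. We use the hidden regressors, and arrange for the noisy observations to conceal the precise ones.

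Let $z$ be standard normal when $Q\le1-1/K$. Given $u$, the event $B=\{q_0<Q\le1-1/K\}$ contributes $f(y-u)$ to the density of $y$, where $f$ is symmetric and unimodal. On $B$, the number $t=\max(\sigma,b)$ satisfies $G(t)\ge Q>q_0$, and so $t\ge\rho Q$. Hence

$$f(0)\le\rho^{-1}\log(1/q_0)\le2\ell/\rho.$$

Define $\bar f(y)=f\{(|y|-r)_+\}$. For $|u|\le r$, the function $d_u(y)=\bar f(y)-f(y-u)$ is nonnegative and has mass $\pi_0=2rf(0)\le4\ell^{-1/4}$. Its first moment is $-u\Pr(B)$. Its second moment is $m_2-u^2\Pr(B)$, where $m_2=O(r)$ does not depend on $u$. Its fourth moment is $O(r)$.

When $Q>1-1/K$, we have $\sigma\ge1$. In this case, if $\max(|u|,|bZ_2|)\le r$, give $y$ the density

$$Kd_u(y)+(1-K\pi_0)\phi_\varsigma(y-\mu'),$$

with $\mu'$ and $\varsigma$ chosen to produce mean $\mu$ and variance $\sigma^2$. The two moment equations give $\mu'=O(r)$ and $\varsigma^2=\varsigma_0^2+O(r^2)$, where $\varsigma_0^2=(\sigma^2-Km_2)/(1-K\pi_0)$. The conditional fourth moment of $z$ is $3+o(1)$. If $\max(|u|,|bZ_2|)>r$, let $z$ be standard normal. All the resulting $P_{\theta,j}$ belong to $\mathcal M$.

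The event $\max(|u|,|bZ_2|)>r$ has probability at most $4\exp(-\ell^{3/2}/2)=o(1/n)$. So, after changing the law of the sample by $o(1)$ in total variation, the density of $y$ given $X$ is the sum of three parts:

- $\bar f$, which does not depend on $\theta$;
- a mixture of $N(\mu',\varsigma^2)$ laws of mass $1/K-\pi_0$, with $(\mu',\varsigma)=(0,\varsigma_0)$ on the exceptional event;
- a mixture of $N(u,\sigma^2+b^2)$ laws of mass $q_0$.

Obtain a reference density by replacing the normal laws in the last two parts by $N(0,\varsigma_0^2)$ and $N(0,\sigma^2+b^2+\tau^2)$. Convexity of the Kullback–Leibler divergence gives

$$n\mathcal I\le n\{Cr^2+\tfrac12q_0\log(1+\tau^2/b^2)\}\le Cp/\ell.$$

Now (A.12) applies, and the change of law alters the Bayes risk by $o(\tau^2)$. ∎

### A.8. Proofs of the corollaries

*Corollary 1.* For $t\le1$, integration gives $v(t)\asymp t^{\min(\gamma,1)}$, with an extra factor $\log(e/t)$ when $\gamma=1$. Therefore

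$$ct^\kappa/\log(e/t)\le t^2J(t)\le Ct^\kappa.$$

For $t\ge1$ we have $t^2J(t)\ge c$.

In (2), choose a dyadic $p_s$ of order $\{\ell^6/\min(t,1)^2\}^{1/(2\alpha)}$. This shows that $\ell^5\Phi(t)\le t^2$ for all $t\ge\max(\ell^Cr_n^{1/2},1/n)$. Since $S_n\le C\ell$, part (a) follows from (3).

For (b), take $\tau=\ell^{-C_1}r_n^{1/2}$ and $p=\lfloor\tau^{-1/\alpha}\rfloor$. The prior in (A.12) is supported on $\Theta_\alpha$. For $0<b\le\tau$, Lemma 4 and (A.15) give $n\mathcal I\le Cn\tau^\kappa\ell^{7/2}$, which is at most $(p-1)/8$ if $C_1$ is large. The laws $P_\theta$ converge in total variation as $b\downarrow0$, so the Bayes bound also holds at $b=0$.

For (c), let $\chi=(p-1)^{-1}\sum_{j=2}^px_j^2$. Under the prior, $y$ has variance $\sigma^2+\tau^2\chi$ given $X$. The normal law maximizes entropy at a given variance, so

$$2\mathcal I\le E\log(1+\tau^2\chi/\sigma^2)\le E\log(1+\ell^2\tau^2/\sigma^2)+E\log_+(\chi/\ell^2)\le C(\ell\tau)^\gamma+1/n.$$

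Here $\gamma=\kappa$, so (A.12) applies as before. ∎

*Corollary 2.* The risk bound is Corollary 1(a). The estimator uses only the first $n$ regressors, whose sample matrix has squared operator norm $O_p(n)$. The remaining part of $\boldsymbol\mu$ has squared norm $O_p(1)$. Hence $\|\mathbf X\widehat\beta-\boldsymbol\mu\|^2=O_p(\ell^Cn^{1/3})$.

In the Gram–Schmidt basis of the regressors, $\sum_jw_j\mathbf P_j$ is diagonal with entries $1\ge\lambda_1\ge\dots\ge\lambda_n\ge0$. Put $p=\lceil n^{1/2}\rceil$. Let $Y_\lambda$ consist of coordinates $p+1,\dots,3p$ of the estimation error, so that $L_n(\mathbf w)\ge\|Y_\lambda\|^2$.

For $j\in\{p,2p,3p\}$, Gaussian concentration shows that the diagonal entries of $\mathbf P_j$ are uniformly $\{1+o_p(1)\}j/n$. Also $\|(\mathbf I-\mathbf P_j)\boldsymbol\mu\|^2$ is distributed as $\chi^2_{n-j}\sum_{i>j}\beta_i^2$. Thus, with probability tending to one, $\max_i\sigma_i^2\le C\ell$ and, for $j\in\{p,2p\}$,

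$$\mathrm{trace}\{(\mathbf P_{j+p}-\mathbf P_j)\,\mathrm{diag}(\sigma_i^2)\}\asymp p,\qquad\|(\mathbf P_{j+p}-\mathbf P_j)\boldsymbol\mu\|^2\asymp p.$$

Condition on such regressors. For fixed $\lambda$ we have $E\|Y_\lambda\|^2\ge cp$. This comes from the variance of the first $p$ coordinates if $\lambda_{2p}\ge1/2$, and from the bias of the last $p$ otherwise. Since $Y_\lambda$ is Gaussian with covariance at most $C\ell\mathbf I$, we have $\|Y_\lambda\|\ge cp^{1/2}$ except with probability $e^{-cp/\ell}$.

Round each $\lambda_j$ down to a multiple of $1/\ell$. This leaves at most $e^{C\ell^2}$ monotone sequences, and changes $Y_\lambda$ by at most $\ell^{-1}\|(\mathbf P_{3p}-\mathbf P_p)\mathbf y\|=o_p(p^{1/2})$. A union bound gives $\inf_{\mathcal W}L_n(\mathbf w)\ge cp$ with probability tending to one, and (5) follows. ∎
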